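\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calB}{\mathcal B}

\title{Skeleton Kernel Regression:\\ A One-Inequality Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates that Wei and Chen obtained for
kernel regression on a skeleton graph. The estimator can exceed a given level
only if a certain sum of independent variables is nonnegative, and we apply
Chebyshev's inequality to that sum. Edge points, knots with mass and knots
without mass are handled together, with no density estimate and no analysis of
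the random denominator. The argument also yields a finite-sample bound. At knots
with mass, we identify a boundedness condition implicit in the original proof
and show what remains true without it.
\end{abstract}

\section{Introduction}

Covariates that concentrate near a low-dimensional set can often be summarized
by a graph. \citet{WC} project the covariates onto such a graph, the
\emph{skeleton}, and run the estimator of \citet{Nadaraya} and \citet{Watson}
with the path distance. Their main theoretical result is a pointwise convergence
rate for this estimator. It has three parts, for edge points (their Theorem~1),
knots with probability mass (Theorem~2) and knots without mass (Proposition~3).
For the first part, they analyze a density estimator, split the numerator into
three terms and expand a random quotient. The knots require an edge-by-edge
repetition and two more expansions.

Two routes to such rates are standard. One studies the numerator and the
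denominator separately and then combines them. \citet{FMV} follow it for
functional covariates, and \citet{DL} develop it for moments of general ratios.
More recently, \citet{SZ} cover mass points and continuous designs in one
theorem, assuming a H\"older regression function, a smooth monotone kernel and
more than two moments. The other route conditions on the design
\citep[Theorem~5.2]{GKKW}. It is short for the box kernel and a Lipschitz
regression function, and it controls the denominator by a binomial
inverse-moment bound. These results do not cover the skeleton setting as stated,
since here the kernel may be unbounded and the regression function may jump at a
knot.

The goal of this note is to prove all three parts by one argument, from which
the denominator estimate and the recombination step are absent. We use the
implication
\[
 \frac{\sum_j W_jY_j}{\sum_j W_j}\ge y
 \quad\Longrightarrow\quad \sum_j W_j(Y_j-y)\ge0
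 \qquad (W_j\ge0).
\]
The proof then consists of three one-line integrals and one use of Chebyshev's
inequality.

The ingredients are classical. The implication above goes back at least to
\citet{Geary}, and it is the way \citet{Huber} treats monotone estimating
equations. For related work in kernel regression, see \citet{Hardle} on robust
smoothers and \citet{Louani} on large deviations. Computing moments from the law
of the distance to the query point follows \citet{FMV}. Our contribution is to
combine these ideas into a single short proof of the skeleton results.

\emph{Outline.} Section~\ref{sec:frame} fixes the setting, and
Section~\ref{sec:cons} states the results, numbered as in \citet{WC}.
Section~\ref{sec:concl} concludes. The whole proof of the three rates is
Appendix~\ref{app:main}. Appendix~\ref{app:unb} treats a degenerate case that
the original proof does not reach.

\section{Skeleton Regression Framework}\label{sec:frame}

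\subsection{Skeleton and Skeleton-Based Distance}

A skeleton $\calS$ consists of finitely many points, the knots, and open
segments joining pairs of them, the edges. It carries the shortest-path distance
$d_\calS$. As in the analysis of \citet{WC}, the skeleton is fixed.

Fix $s\in\calS$. For small $r_0>0$, the ball $\calB=\{u:d_\calS(u,s)<r_0\}$
consists of $s$ and finitely many disjoint \emph{arms}, each parametrized by the
distance $r\in(0,r_0)$ from $s$. An edge point has two arms, and a knot has one
for each incident edge. For a function $f$ on $\calS$, we write $f_\ell(r)$ for
its value at distance $r$ along arm $\ell$, and $f_\ell(0)$ for the limit as
$r\downarrow0$.

\subsection{Skeleton Kernel Regression}

Let $(S_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(S,Y)$, where
$S\in\calS$ is the projected covariate and $Y$ is the real response. Put
\[
 m(u)=\EE(Y\mid S=u),\qquad
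 \sigma^2(u)=\operatorname{Var}(Y\mid S=u),\qquad p=\PP(S=s).
\]
For a kernel $K\ge0$ and a bandwidth $h>0$, the S-Kernel estimator is
\begin{equation}
 \hat m(s)=\frac{\sum_{j=1}^nW_jY_j}{\sum_{j=1}^nW_j},\qquad
 W_j=K\big(d_\calS(S_j,s)/h\big).
\end{equation}
It may be given any value when all the weights vanish. We write $W$ for the
weight of $S$.

\section{Consistency of S-Kernel Regression}\label{sec:cons}

We assume the following throughout, for some $r_0>0$.
\begin{itemize}
\item[\textbf{A1}] $\sigma^2$ is bounded on $\calB$.
\item[\textbf{A2}] On the part of each edge inside $\calB$, the law of $S$ has a
positive, bounded, Lipschitz density $g$ with respect to length.
\item[\textbf{A3}] On the same sets, $mg$ is bounded and Lipschitz.
\item[\textbf{K}] $K$ is a compactly supported probability density on
$\mathbb R$ with mean zero and $\int K^2<\infty$.
\end{itemize}
These are the conditions of \citet{WC}, except that we do not need $\sigma^2$ to
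be continuous.\footnote{They define $g$ as the symmetric derivative of the law
of $S$. The symmetric derivative of a finite measure equals the density of its
absolutely continuous part Lebesgue-almost everywhere, and is infinite almost
everywhere for its singular part \citep[Theorems~7.14 and~7.15]{Rudin}. Their
bounded $g$ is therefore a density.}

\subsection{Convergence at Edge Points}

\begin{thm}[Edge Points]\label{thm:edge}
Let $s$ lie on an edge. If $h\to0$ and $nh\to\infty$, then
\[
 \hat m(s)=m(s)+O(h)+O_p\big((nh)^{-1/2}\big).
\]
\end{thm}

Here and below, the term $O(h)$ is nonrandom. The proof is in
Appendix~\ref{app:main}.

\subsection{Convergence at Knots with Nonzero Mass}

Observations located exactly at $s$ receive weight one in
\citet[equation~(3.3)]{WC}. This amounts to setting $K(0)=1$, which does not
affect (K). We allow any positive value.

\begin{thm}[Knots with Nonzero Mass]\label{thm:mass}
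Let $s$ be a knot with $p>0$, and let $K(0)>0$. Suppose that $n\to\infty$ and
$h\to0$.
\begin{itemize}
\item[(a)] If $m$ is bounded near $s$, then
$\hat m(s)=m(s)+O(h)+O_p(n^{-1/2})$.
\item[(b)] In all cases, $\hat m(s)=m(s)+O_p(h)+O_p(n^{-1/2})$.
\end{itemize}
\end{thm}

No condition on $nh$ is needed. Part (a) is proved in Appendix~\ref{app:main}
and part (b) in Appendix~\ref{app:unb}.

\begin{remark}\label{rem:bdd}
Boundedness of $m$ is not listed in the original statement. However, the
original proof uses finite limits $m_\ell(0)$, which imply it, so part (a)
covers every case established there. By (A3), boundedness is automatic unless
$g$ tends to zero along an arm. If it fails, the statement with a nonrandom
$O(h)$ can be false, as an example in Appendix~\ref{app:unb} shows. Part (b)
says that the rate in probability is nevertheless unchanged.
\end{remark}

\subsection{Convergence at Knots with Zero Mass}

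\begin{prop}[Knots with Zero Mass]\label{prop:zero}
Let $s$ be a knot with $p=0$ at which the ratio below is defined, that is, the
limits $m_\ell(0)$ exist in $\mathbb R$ and $\sum_\ell g_\ell(0)>0$. If $h\to0$
and $nh\to\infty$, then
\[
 \hat m(s)=\frac{\sum_\ell m_\ell(0)g_\ell(0)}{\sum_\ell g_\ell(0)}
 +O(h)+O_p\big((nh)^{-1/2}\big).
\]
\end{prop}

This is also proved in Appendix~\ref{app:main}.

\begin{remark}
The common proof gives a finite-sample statement. Let $\theta$ be the limit of
$\hat m(s)$ in Theorem~\ref{thm:edge}, Theorem~\ref{thm:mass}(a) or
Proposition~\ref{prop:zero}, and let $\theta_h=\EE(WY)/\EE W$. There are
$C,h_0>0$, depending only on $\calS$, $s$, $K$ and the law of $(S,Y)$, such that
for all $n\ge1$, $0<h\le h_0$ and $0<t\le1$,
\begin{equation}\label{eq:master}
 |\theta_h-\theta|\le Ch,\qquad
 \PP\big(|\hat m(s)-\theta_h|\ge t\big)\le\frac{C}{n(p+h)t^2}.
\end{equation}
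\end{remark}

\section{Conclusion}\label{sec:concl}

The three rates for the S-Kernel estimator are instances of the bound
\eqref{eq:master}, in which $n(p+h)$ is the effective sample size. The graph
enters only through the mass at $s$ and two sums over the arms. We leave two
questions aside.
\begin{itemize}
\item \textbf{Uniform bounds.} Our constants depend on $s$, and $h_0$ shrinks as
an edge point approaches a knot.
\item \textbf{Estimated skeletons.} If the skeleton is learned from the same
sample, the summands in our proof are no longer independent.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Convergence at Edge Points and Knots
(Theorem~\ref{thm:edge}, Theorem~\ref{thm:mass}(a) and
Proposition~\ref{prop:zero})}\label{app:main}

\begin{proof}
Put $G=\sum_\ell g_\ell$ and $M=\sum_\ell m_\ell g_\ell$. By (A2) and (A3),
both extend to Lipschitz functions on $[0,r_0)$. The claimed limit is
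$\theta=m(s)$ if $p>0$, and $\theta=M(0)/G(0)$ with $G(0)>0$ if $p=0$. The
second case includes edge points, where $G(0)=2g(s)$ and $M(0)=2m(s)g(s)$.
After shrinking $r_0$, the function $m$ is bounded on $\calB$: this is assumed
when $p>0$, and otherwise $m$ has a finite limit along each arm. Also,
$\kappa=\int_0^\infty K$ is positive, because $K$ is a density with mean zero.

\emph{Three integrals.} For small $h$, the weight $W$ vanishes unless
$S\in\calB$. Substituting $r=hz$ on each arm and integrating over the $z>0$ in
the support of $K$, we get
\begin{align*}
 \EE W&=K(0)\,p+h\!\int\! K(z)G(hz)\,dz
   &&=K(0)\,p+\kappa hG(0)+O(h^2),\\
 \EE(WY)&=K(0)\,p\,m(s)+h\!\int\! K(z)M(hz)\,dz
   &&=K(0)\,p\,m(s)+\kappa hM(0)+O(h^2),\\
 \EE W^2&=K(0)^2p+h\!\int\! K(z)^2G(hz)\,dz
   &&=O(p+h).
\end{align*}
In the first two lines, the terms containing $p$ lead if $p>0$, and the terms
containing $\kappa h$ lead if $p=0$. Either way, for some $c>0$ and all small
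$h$,
\[
 \EE W\ge c\,(p+h),\qquad \theta_h=\frac{\EE(WY)}{\EE W}=\theta+O(h).
\]

\emph{One inequality.} Fix $0<t\le1$ and let $Z_j=W_j(Y_j-\theta_h-t)$. These
variables are independent and identically distributed. Since $\sigma^2$ and $m$
are bounded on $\calB$, we have, uniformly in $t$,
\[
 \EE Z_j=-t\,\EE W,\qquad
 \EE Z_j^2=\EE\big[W^2\{\sigma^2(S)+(m(S)-\theta_h-t)^2\}\big]=O(p+h).
\]
If $\hat m(s)\ge\theta_h+t$, then $\sum_jZ_j\ge0$. This remains true when all
the weights vanish, as the sum is then zero. By Chebyshev's inequality,
\[
 \PP\big(\hat m(s)\ge\theta_h+t\big)
 \le\PP\Big(\sum_{j=1}^n(Z_j-\EE Z_j)\ge nt\,\EE W\Big)
 \le\frac{\EE Z_1^2}{nt^2(\EE W)^2}
 \le\frac{C}{n(p+h)t^2}.
\]
Replacing $Y$ by $-Y$ bounds the other tail, which proves \eqref{eq:master}.

In each of the three statements, $n(p+h)\to\infty$. For fixed $x>0$ and large
$n$, we may therefore take $t=x/\sqrt{n(p+h)}$, and the probability in
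\eqref{eq:master} is then at most $C/x^2$. Hence
\[
 \hat m(s)=\theta+O(h)+O_p\big(\{n(p+h)\}^{-1/2}\big).
\]
For $p=0$ this is Theorem~\ref{thm:edge} and Proposition~\ref{prop:zero}. For
$p>0$ it is Theorem~\ref{thm:mass}(a).
\end{proof}

\subsection{Unbounded Regression Function at a Knot with Mass
(Theorem~\ref{thm:mass}(b))}\label{app:unb}

\begin{proof}
The estimator is linear in the responses, so we split $Y=Y'+Y''$ with
$Y'=Y\,I(S=s)$. The response $Y'$ vanishes on the arms, so part (a) applies to
it, and it contributes $m(s)+O(h)+O_p(n^{-1/2})$. For $Y''$, conditions
(A1)--(A3) give
\[
 \EE(W|Y''|)\le h\int K(z)\sum_\ell
 \big(|m_\ell g_\ell|+\sigma_\ell g_\ell\big)(hz)\,dz=O(h).
\]
Thus $n^{-1}\sum_jW_jY_j''=O_p(h)$ by Markov's inequality. Moreover,
$n^{-1}\sum_jW_j$ is at least $K(0)\,n^{-1}\sum_jI(S_j=s)$, which tends to
$K(0)p>0$ in probability. So $Y''$ contributes $O_p(h)$.
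\end{proof}

\paragraph{The example for Remark~\ref{rem:bdd}.}
Take $\calS=[0,1]$ and $s=0$, with $p=2/3$ and $g(r)=r^2$. Let $Y=S^{-2}$ if
$S>0$ and $Y=0$ if $S=0$, and let $K$ be the indicator of $[-1/2,1/2]$. Then
$\sigma^2=0$, $m(0)=0$, and $mg=1$ on the edge, so (A1)--(A3) and (K) hold.

Let $h=n^{-1/3}$ and fix $0<\varepsilon<1/2$. Each $S_j$ falls in
$(0,\varepsilon h)$ with probability $\varepsilon^3/(3n)$, so at least one does
with probability at least $1-e^{-\varepsilon^3/3}$. On that event,
\[
 \hat m(0)\ge\frac{(\varepsilon h)^{-2}}{n}=\frac{h}{\varepsilon^2}.
\]
Since $n^{-1/2}=o(h)$, a bound $|\hat m(0)|\le Ch+O_p(n^{-1/2})$ with a constant
$C$ would force $\PP(\hat m(0)>(C+1)h)\to0$. This fails once
$\varepsilon^{-2}>C+1$.

\end{document}
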